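# Locating Overdispersed Nodes in a Bounded-Rate Poisson DAG Is Exponentially Harder than Detecting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

When some mechanisms of a Poisson DAG are misspecified, the PoET procedure flags the misspecified nodes together with all their descendants. We determine what it costs to separate the two groups. We assume that every mechanism is a Poisson law or a Poisson mixture with rates in a fixed interval $[a,b]\subset(0,\infty)$, that Poisson nodes have bounded in-degree, and that misspecification and omitted parents produce dispersion gaps of at least $\Delta$. As $\Delta\to0$, the minimax sample size for finding PoET's flagged set among $p$ nodes has order $\Delta^{-2}\log p$. For finding the misspecified nodes themselves, it is $\exp\{\Theta(\Delta^{-1/2}\log(1/\Delta))\}\log p$. The constant in this exponent is exactly $\frac12b^{3/2}\log(b/a)$ when $b-a\le1$, and we determine it within a factor of four otherwise. On any bounded-degree tree, a single misspecified node can force every valid confidence set to contain almost all nodes until the sample size is exponential in $\Delta^{-1/2}$. For two nodes, a superpolynomial lower bound holds for every weak link function, provided the cause's mixing law has a density bounded below on some interval.

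## 1 Introduction

Causal models for counts are seldom correct at every node. An unrecorded cause, for instance, makes the rate of a count random and so makes the count overdispersed. An analyst who learns that a model has failed will want to know which mechanisms to repair.

In a Poisson directed acyclic graph (DAG) model, a node is equidispersed given its parents and overdispersed when a parent is left out (Park & Raskutti, 2015). PoET (Anonymous, 2026) turns this property into tests that build the graph layer by layer and stop when no node passes. Theorem 5 of that paper describes where the procedure stops. If $\mathcal W$ is the set of misspecified nodes, the label VIOLATION is asymptotically given to $\mathcal W$ and all its descendants.

This set can be much larger than $\mathcal W$: one overdispersed root may cause the whole graph to be flagged. Identifiability theory suggests that a better method could do more, since a Poisson effect can be told from an arbitrarily distributed cause unless its link is exactly log-linear (Bodik & Chavez-Demoulin, 2023; Song et al., 2026). Those results do not say how much data is needed.

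We answer this question for Poisson-mixture violations with rates in $[a,b]$, bounded in-degree at Poisson nodes, and a small minimum dispersion gap $\Delta$. The contributions are listed below, and Appendix A.1 compares them with earlier work.

* *Detection is polynomial.* PoET's target set has minimax sample size of order $\Delta^{-2}\log p$.

* *Localization is exponential.* The set $\mathcal W$ has minimax sample size $\exp\{\Theta(\Delta^{-1/2}\log(1/\Delta))\}\log p$. The constant in the exponent is sharp when $b-a\le1$. The procedure giving the upper bound also recovers the parents of every Poisson node, including those downstream of a violation.

* *One violation is enough.* On any bounded-degree tree, there are $p$ exponentially close models, each with a different node as its only misspecified one.

* *The difficulty is not confined to special links.* If the rate of a cause has a density bounded below on an interval, every weak link to a Poisson child needs superpolynomially many observations.

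## 2 Preliminaries

We fix $0<a<b<\infty$ and an integer $d\ge1$, and write $L=\log(b/a)$. The data are $n$ independent copies of $\boldsymbol X=(X_1,\dots,X_p)\in\mathbb N_0^p$, where $p\ge2$.

### 2.1 Graph notation and Poisson mixtures

For a DAG $G$ on $V=\{1,\dots,p\}$, let $\mathrm{Pa}(j)$ and $\mathrm{De}(j)$ be the parents and descendants of $j$. Put $\mathrm{Nd}(j)=V\setminus(\{j\}\cup\mathrm{De}(j))$. Following PoET, we call $S$ *admissible* for $j$ if $S\subseteq\mathrm{Nd}(j)$, and we use the *dispersion gap*
$$\Delta_{j|S}=\mathbb E\,\mathrm{Var}(X_j\mid\boldsymbol X_S)-\mathbb EX_j .$$
The gap cannot increase when $S$ grows.

Let $\pi_t(x)=e^{-t}t^x/x!$. An *$[a,b]$-mixture* is a law $\int\pi_t\,\nu(dt)$, where $\nu$ is a probability measure on $[a,b]$. Its variance exceeds its mean by the variance of $\nu$. The largest variance of an $[a,b]$-mixture is therefore
$$v=\max_{a\le m\le b}\{m+(b-m)(m-a)\}.$$
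In particular, $v=b$ when $b-a\le1$.

### 2.2 Locally misspecified Poisson DAG models

A *model* consists of a DAG $G$ and a law that factorizes over $G$, in which every conditional law of $X_j$ given $\boldsymbol X_{\mathrm{Pa}(j)}$ is an $[a,b]$-mixture. If all these conditional laws are Poisson, node $j$ is a *Poisson node*, and its link function is denoted by $\mu_j$. For such a node and admissible $S$,
$$\Delta_{j|S}=\mathbb E\,\mathrm{Var}\{\mu_j(\boldsymbol X_{\mathrm{Pa}(j)})\mid\boldsymbol X_S\}.\tag{1}$$
The other nodes form the misspecified set $\mathcal W$.

This setting includes Poisson DAGs with hidden nodes and rates in $[a,b]$. To see this, give each node that has a hidden parent all of its observed predecessors as parents.

**Assumption 1** (Sparsity and separation).

*(i) Each $j\notin\mathcal W$ has at most $d$ parents, and $\Delta_{j|S}\ge\Delta$ for every admissible $S$ that omits one of them.*

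*(ii) Each $j\in\mathcal W$ has $\Delta_{j|S}\ge\Delta$ for every admissible $S$.*

Let $\mathcal M_p(\Delta)$ be the class of models satisfying Assumption 1. The assumption is a quantitative form of PoET's non-degeneracy and nonzero-gap conditions. Bounded functions on a lattice are Lipschitz, so every member with $\mathcal W\ne\emptyset$ meets the distributional hypotheses of PoET's Theorem 5.

Some restriction on the violations is necessary. Let $X_1\sim\mathrm{Bernoulli}(1/2)$ and $X_2\mid X_1\sim\mathrm{Poisson}(1+X_1)$. This law meets PoET's hypotheses with graph $1\to2$ and $\mathcal W=\{1\}$. It also meets them with graph $2\to1$ and $\mathcal W=\{1,2\}$.

### 2.3 Detection and localization

PoET's target is $\mathcal V_{\mathcal W}=\bigcup_{k\in\mathcal W}(\{k\}\cup\mathrm{De}(k))$. Let $n_{\rm det}(p,\Delta)$ be the least $n$ for which some estimator returns $\mathcal V_{\mathcal W}$ with probability at least $2/3$ under every model in $\mathcal M_p(\Delta)$. Define $n_{\rm loc}(p,\Delta)$ in the same way with target $\mathcal W$. Estimators may know $a,b,d$ and $\Delta$.

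## 3 Localization by Head and Tail Rates

Downstream of a violation, the layers no longer tell us which conditioning sets are admissible. Conditioning on a child can remove almost all of a node's overdispersion, so that the child looks like a parent. We exclude such sets by examining one very large count.

Fix a slack $\xi\in(0,1)$ and set
$$K=\big\lceil(1+\xi)\,b\sqrt v\,L\,\Delta^{-1/2}\big\rceil,\qquad M=\lceil\log(1/\Delta)\rceil,\qquad\eta=\Delta^2.\tag{2}$$
For a node $j$ and a set $S\subseteq V\setminus\{j\}$, write $f(x,z)=\mathbb P(X_j=x,\boldsymbol X_S=z)$ and $f(z)=\mathbb P(\boldsymbol X_S=z)$. Define the *head rate* and the *tail rate* by
$$h(z)=\frac{f(1,z)}{f(0,z)},\qquad g(z)=\left\{\frac{K!\,f(K,z)}{f(0,z)}\right\}^{1/K}.$$
If the conditional law of $X_j$ is Poisson, both equal its rate. Hats denote the versions computed from empirical frequencies.

Let $B_S=\{0,\dots,M\}^S$. For weights $w$, we measure how much a function $u$ on $B_S$ depends on coordinate $s$ by
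$$D_s(u;w)=\min_\phi\sum_{z\in B_S}w(z)\{u(z)-\phi(z_{S\setminus\{s\}})\}^2 .$$

**Algorithm 1: Head–tail localization**

1. For each $j$ and each $S\subseteq V\setminus\{j\}$ with $|S|\le d$, accept $(j,S)$ if the frequencies involved are positive and both of the following hold:
   * (T1) $|\log\{\widehat g(z)/\widehat h(z)\}|\le4\eta$ and $\widehat g(z)\le be^{2\eta}$ for all $z\in B_S$.
   * (T2) $D_s(\widehat g;\widehat f)\ge\Delta/(1+\xi)$ for all $s\in S$.
2. Put $j$ in $\widehat{\mathcal W}$ if no set is accepted for it. Otherwise return an accepted set as its parent set.

## 4 Theory

We first give the two minimax sample sizes, and then show that the difficulty persists in much smaller classes. The proofs are in Appendix A.2. Write
$$H(\Delta)=\Delta^{-1/2}\log(1/\Delta),\qquad\kappa=\tfrac12\,b\sqrt v\,L,\qquad\kappa_0=\tfrac12\,b^{3/2}L .$$
Thus $\kappa=\kappa_0$ when $b-a\le1$.

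### 4.1 Minimax sample sizes

**Theorem 2** (Detection). *There are $c,C,\Delta_0>0$, depending only on $a,b,d$, such that for all $\Delta\le\Delta_0$ and $p\ge2$,*
$$c\,\Delta^{-2}\log p\le n_{\rm det}(p,\Delta)\le C\,\Delta^{-2}\log p .$$

Localization rests on the following property of inadmissible sets.

**Lemma 3** (The tail rate is nearly flat along a descendant). *In any model, suppose that $S$ contains a descendant of $j$. Let $s$ be the last such descendant in a topological order, and write $z=(z',y)$ with $y=z_s$. Then, for all $z'$ and $y$,*
$$|\log g(z',y+1)-\log g(z',y)|\le L/K .$$

A true parent contributes variance at least $\Delta$ to the tail rate. By the lemma, the last descendant contributes at most about $b^2vL^2/K^2$. Counts of order $\Delta^{-1/2}$ therefore separate the two cases, and such counts have probability roughly $1/K!$. The next theorem shows that no method can avoid this cost.

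**Theorem 4** (Localization). *Let $\kappa'=\kappa$ if $b-a\le1$, and let $\kappa'=\kappa/4$ otherwise. For every $\epsilon>0$ there is $\Delta_0=\Delta_0(a,b,d,\epsilon)>0$ such that for all $\Delta\le\Delta_0$ and $p\ge2$,*
$$e^{(\kappa'-\epsilon)H(\Delta)}\log p\ \le\ n_{\rm loc}(p,\Delta)\ \le\ e^{(\kappa+\epsilon)H(\Delta)}\log p .$$
*At the upper sample size, Algorithm 1 with a sufficiently small fixed $\xi$ returns $\mathcal W$ and all the sets $\mathrm{Pa}(j)$, $j\notin\mathcal W$, with probability at least $2/3$.*

### 4.2 Single violations and general links

**Theorem 5** (Any node of a tree may be the violator). *Fix $d_0\ge1$ and $\epsilon>0$, and let $\Delta\le\Delta_0(a,b,d_0,\epsilon)$. For every tree on $V$ with maximum degree at most $d_0$, there are models $P_1,\dots,P_p\in\mathcal M_p(\Delta)$ with the following properties.*

*(i) The graph of $P_r$ is the tree directed away from $r$, and its misspecified set is $\{r\}$.*

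*(ii) For all $r$ and $s$, $\mathrm{TV}(P_r,P_s)\le\beta:=p\,e^{-(\kappa_0-\epsilon)H(\Delta)}$.*

*Consequently, if a set estimator $\widehat C$ satisfies $P_r^{n}(r\in\widehat C)\ge1-\alpha$ for every $r$, then under each of these models*
$$\mathbb E|\widehat C|\ge(1-\alpha-n\beta)\,p .$$

Here PoET's target is all of $V$, although only one node is misspecified. As long as $n\beta$ is small, no method with high coverage can report a much smaller set. This holds even if the method is given the undirected tree and all the link functions.

The links in Theorem 5 are log-linear except at very large counts. The next result places no condition on the shape of the link.

**Theorem 6** (Every weak link is superpolynomially hard). *Fix $\lambda\in(a,b)$ and a probability measure $\nu$ on $[a,b]$ that dominates a positive multiple of Lebesgue measure on some interval. There are $c,C,\delta_0>0$ for which the following holds. Let $\delta\le\delta_0$, and let $\mu:\mathbb N_0\to[\lambda-\delta,\lambda+\delta]$ be nonconstant. Let $P$ be the model $1\to2$ with*
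$$X_1\sim\textstyle\int\pi_t\,\nu(dt),\qquad X_2\mid X_1\sim\mathrm{Poisson}\{\mu(X_1)\},$$
*and put $\Delta=\mathrm{Var}\,\mu(X_1)$.*

*(i) There is a model $Q$ with graph $2\to1$ and $\mathcal W=\{1,2\}$ such that $P,Q\in\mathcal M_2(\Delta)$ and*
$$\mathrm{TV}(P,Q)\le\delta^{\,c\log\log(1/\delta)} .$$

*(ii) If $\mu(x)=\lambda+\delta\mathbb 1\{x\text{ odd}\}$, then $\delta^{-C\log\log(1/\delta)}$ observations suffice to test $P$ against all models with graph $2\to1$, with both error probabilities at most $1/3$.*

For $\mu=\lambda+\delta u$ with a fixed nonconstant $|u|\le1$, we have $\Delta\asymp\delta^2$. Deciding whether node 2 is misspecified then takes $\Delta^{-\Omega(\log\log(1/\Delta))}$ observations. Part (ii) shows that the bound in (i) is the best one valid for all links, up to the constant $c$.

## 5 Numerical Illustration

The separation is already large at moderate signal strength. Take the construction of Theorem 5 with two nodes, $[a,b]=[0.1,4]$, and link $\mu(x)=\max\{0.1,\,4\cdot0.9^x\}$. Direct summation gives each variable a mean of about $2.97$ and a marginal dispersion gap of about $0.29$. A dispersion test detects this with a few thousand observations.

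The link is log-linear for $x\le35$. Inequality (4) below therefore gives
$$\mathrm{TV}(P_1,P_2)\le\frac{4\,\pi_4(36)}{1-4/37}<1.1\times10^{-21}.$$
With $10^{19}$ observations, no method names the misspecified node with probability above $0.51$ under both models.

## 6 Conclusion and Future Work

For bounded-rate mixture violations, the descendants in PoET's VIOLATION set can be cleared and their parents recovered. In the worst case, doing so raises the sample size from polynomial in $1/\Delta$ to exponential in $\Delta^{-1/2}$. The coarseness of the label thus reflects a statistical limit that applies to every method.

We have not determined the exact constant in the exponent when $b-a>1$. Our lower bounds extend to any larger model class, but our upper bounds use bounded rates. In particular, they do not cover negative binomial violations.

## A Appendix

### A.1 Comparison with Related Work

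Table 1 lists the closest results. We know of no earlier minimax bounds for locating misspecified nodes in a count DAG.

**Table 1: Relation to earlier results.**

| Line of work | What it establishes | What is added here |
|---|---|---|
| PoET (Anonymous, 2026) | Consistent recovery of $\mathcal V_{\mathcal W}$ for fixed $p$ | Minimax sample sizes for $\mathcal V_{\mathcal W}$ and $\mathcal W$ over $\mathcal M_p(\Delta)$ |
| Dispersion scoring (Park & Raskutti, 2015; Park & Park, 2019; Zhou et al., 2022) | Graph recovery under correct specification | Parent recovery downstream of mixture violations |
| Unrestricted sources (Bodik & Chavez-Demoulin, 2023; Song et al., 2026) | Identifiability when the canonical parameter is nonlinear | Exponential lower bounds inside these identifiable classes |
| Local discovery (Polinelli et al., 2024; Bodik & Chavez-Demoulin, 2025) | Identification of a target's parents, outside a null set or under structural conditions | A uniform guarantee over $\mathcal M_p(\Delta)$, with a lower bound |

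**Poisson conditionals.** The bivariate law with Poisson conditionals in both directions is classical (Besag, 1974; Arnold & Strauss, 1991). Bodik & Chavez-Demoulin (2023, Consequence 1) identify it as the only unidentifiable cause–effect pair in their Poisson model. It is the starting point of our exponential lower bounds. Its rates tend to zero, so both PoET's assumptions and ours exclude it. We show that clipping it gives models in $\mathcal M_p(\Delta)$, and that these attain the minimax exponent when $b-a\le1$.

**Partial well-specification.** Schultheiss & Bühlmann (2024) ask which parts of a misspecified additive noise model remain causally valid. They prove consistency results for a continuous target.

**Techniques.** The ratio bound in Lemma 7 is the posterior-mean formula of Robbins (1956). Moment matching, used for Theorem 6, is a standard way to make Poisson mixtures close (see Wu & Yang, 2016). The upper bound in Theorem 2 follows the layerwise scheme of PoET, with a different gap estimator.

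### A.2 Proofs of the theoretical results

Throughout, let
$$\tau(k)=\sum_{x>k}\pi_b(x)\le\frac{b^{k+1}}{(k+1)!}=e^{-(1+o(1))k\log k}\qquad(k\to\infty).\tag{3}$$
A Poisson mixture with rates at most $b$ exceeds $k$ with probability at most $\tau(k)$. No $o(1)$ term below depends on $p$ or on the model.

#### A.2.1 Basic properties and the tail-rate lemma

**Lemma 7.** *The following hold in every model.*

*(i) If $S$ is admissible for $j$, each conditional law of $X_j$ given $\boldsymbol X_S$ is an $[a,b]$-mixture.*

*(ii) Every $[a,b]$-mixture $q$ satisfies $a\le(y+1)q(y+1)/q(y)\le b$ for all $y$.*

*(iii) For every $U\subseteq V$,*
$$\prod_{u\in U}\frac{e^{-b}a^{x_u}}{x_u!}\le\mathbb P(\boldsymbol X_U=x_U)\le\prod_{u\in U}\frac{b^{x_u}}{x_u!}.$$

*Proof.* The local Markov property gives (i) for $S=\mathrm{Nd}(j)$, and averaging gives it for subsets. The ratio in (ii) equals $\int t\,\pi_t(y)\nu(dt)/\int\pi_t(y)\nu(dt)$. For (iii), apply the chain rule to $U$ in topological order and use (i) for each factor. □

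*Proof of Lemma 3.* A descendant of $s$ in $S$ would be a later descendant of $j$, so there is none. Hence $(S\setminus\{s\})\cup\{j\}$ is admissible for $s$. By Lemma 7,
$$R_x:=\frac{(y+1)f(x,z',y+1)}{f(x,z',y)}\in[a,b]\qquad\text{for every }x .$$
It follows that $\{g(z',y+1)/g(z',y)\}^K=R_K/R_0\in[a/b,\,b/a]$. □

#### A.2.2 Proof of Theorem 2

**Step 1: estimating a gap.** Fix $j$ and an admissible $S$ with $|S|\le d$, and take a batch of $m$ observations. Within each value of $\boldsymbol X_S$, pair the observations in order of appearance, leaving at most one unpaired. For a pair with $X_j$-values $Y,Y'$, put
$$\psi=\{(Y-Y')^2-Y-Y'\}/2 .$$
Let $U=(2/m)\sum\psi$, where the sum runs over all pairs.

Condition on all the values of $\boldsymbol X_S$. The terms $\psi$ are then independent, with uniformly bounded second moments by Lemma 7(i). A term in cell $z$ has mean
$$\gamma(z)=\mathrm{Var}(X_j\mid \boldsymbol X_S=z)-\mathbb E(X_j\mid \boldsymbol X_S=z)\in[0,b^2].$$
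So the conditional variance of $U$ is $O(1/m)$. Its conditional mean differs from the sample average of $\gamma(\boldsymbol X_S)$ by at most $b^2/m$ times the number of occupied cells. By Lemma 7(iii), the expected number of occupied cells is at most
$$\sum_z\min\{1,mf(z)\}\le\sqrt m\sum_z\sqrt{f(z)}\le\sqrt m\,\Big(\sum_{y\ge0}\sqrt{b^y/y!}\Big)^d .$$
Since $\mathbb E\gamma(\boldsymbol X_S)=\Delta_{j|S}$, we obtain $\mathbb E|U-\Delta_{j|S}|\le C_0/\sqrt m$, where $C_0=C_0(a,b,d)$.

Take $m=\lceil(8C_0/\Delta)^2\rceil$. Then the error is at least $\Delta/2$ with probability at most $1/4$. Let $\widehat\Delta_{j|S}$ be a median over $\lceil8\log(3p^{d+1})\rceil$ independent batches. There are at most $p^{d+1}$ pairs $(j,S)$. By Hoeffding's inequality and a union bound, all admissible pairs have error below $\Delta/2$ with probability at least $2/3$.

**Step 2: recovering $\mathcal V_{\mathcal W}$.** Start from $A=\emptyset$. Repeatedly add a node $j\notin A$ for which some $S\subseteq A$ with $|S|\le d$ has $\widehat\Delta_{j|S}<\Delta/2$.

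While $A$ is ancestral, all these sets are admissible. On the event of Step 1, Assumption 1 then shows that $j$ can be added exactly when $j\notin\mathcal W$ and $\mathrm{Pa}(j)\subseteq A$. Thus $A$ stays ancestral and ends at $V\setminus\mathcal V_{\mathcal W}$.

**Step 3: the lower bound.** Let $t_0=(a+b)/2$, and let $Q_0$ have independent $\pi_{t_0}$ coordinates. Let $Q_k$ replace the law of coordinate $k$ by $(\pi_{t_0-\sqrt\Delta}+\pi_{t_0+\sqrt\Delta})/2$. For small $\Delta$ these models lie in $\mathcal M_p(\Delta)$, with targets $\emptyset$ and $\{k\}$ respectively.

The identity $\sum_x\pi_s(x)\pi_t(x)/\pi_{t_0}(x)=e^{(s-t_0)(t-t_0)/t_0}$ gives
$$\chi^2\Big(\frac1p\sum_{k=1}^pQ_k^n\,\Big\|\,Q_0^n\Big)=\frac{\cosh^n(\Delta/t_0)-1}{p}\le\frac{e^{n\Delta^2/(2t_0^2)}-1}{p}.$$
Success probability $2/3$ requires total variation at least $1/3$, and hence $\chi^2\ge4/9$. Therefore $n\ge2t_0^2\Delta^{-2}\log(1+4p/9)$. □

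#### A.2.3 Proof of the upper bound in Theorem 4

Fix $\xi$ and let $\Delta\to0$. By (3),
$$\mathbb P(\boldsymbol X_S\notin B_S)\le d\,\tau(M)=o(\Delta^2).$$
We also use two properties of $D_s$. It is monotone and positively homogeneous in the weights. For weights of total mass at most one, $\sqrt{D_s(u;w)}$ is a seminorm in $u$ that is bounded by $\max|u|$.

**Step 1: simultaneous accuracy.** Let $\mathcal E$ be the event that $\widehat f(z)$ and $\widehat f(x,z)$ are within a factor $e^{\pm\eta}$ of their population values. We require this for all pairs $(j,S)$ examined, all $z\in B_S$ and all $x\in\{0,1,K\}$.

At most $4p^{d+1}(M+1)^d$ probabilities are involved. By Lemma 7(iii), each is at least
$$f_{\min}=\frac{e^{-b(d+1)}\min(a,1)^{K+dM}}{K!\,(M!)^d}=e^{-(1+\xi+o(1))\kappa H(\Delta)} .$$
By the multiplicative Chernoff bound, each has relative error above $\eta/2$ with probability at most $2e^{-nf_{\min}\eta^2/12}$. Hence $\mathbb P(\mathcal E)\ge2/3$ once
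$$n\ge12\,\eta^{-2}f_{\min}^{-1}\log\{24p^{d+1}(M+1)^d\}.$$
The right side is at most $e^{(1+\xi+o(1))\kappa H(\Delta)}\log p$. From now on assume that $\mathcal E$ occurs. Then, on $B_S$,
$$|\log(\widehat h/h)|\le2\eta,\qquad|\log(\widehat g/g)|\le2\eta/K .$$

**Step 2: true parent sets are accepted.** Let $j\notin\mathcal W$ and $S=\mathrm{Pa}(j)$. Then $g=h=\mu_j\le b$, so (T1) holds.

Fix $s\in S$. The minimizer $\phi$ in $D_s(\mu_j;f)$ takes values in $[a,b]$; extend it by the value $a$ outside the box. Assumption 1 and (1) give
$$\Delta\le\Delta_{j|S\setminus\{s\}}\le D_s(\mu_j;f)+b^2\,\mathbb P(\boldsymbol X_S\notin B_S).$$
Consequently,
$$\sqrt{D_s(\widehat g;\widehat f)}\ge e^{-\eta/2}\sqrt{D_s(\mu_j;f)}-O(\eta)\ge(1-o(1))\sqrt\Delta ,$$
and (T2) holds.

**Step 3: sets containing a descendant are rejected.** Suppose that $S$ contains a descendant of $j$ and that (T1) holds. Choose $s$ as in Lemma 3. Successive values of $\log\widehat g(z',\cdot)$ differ by at most $(L+4\eta)/K$. Since $\widehat g\le be^{2\eta}$, the function $\widehat g(z',\cdot)$ is Lipschitz on $\{0,\dots,M\}$ with constant
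$$\Lambda=be^{2\eta}(L+4\eta)/K .$$
Extend it to $\mathbb N_0$ by its value at $M$.

The set $S\setminus\{s\}$ is admissible for $s$, so the conditional variance of $X_s$ given $z'$ is at most $v$. Any fixed $\Lambda$-Lipschitz function of $X_s$ therefore has conditional variance at most $\Lambda^2v$. Taking $\phi(z')$ to be the conditional mean of the extended function, we get
$$D_s(\widehat g;\widehat f)\le e^\eta\Lambda^2v\le(1+o(1))\,\Delta/(1+\xi)^2 .$$
Thus (T2) fails.

**Step 4: no other admissible set is accepted.** Let $S$ be admissible and accepted. For $z\in B_S$, let $\nu_z$ be the mixing law of $X_j$ given $\boldsymbol X_S=z$. Let $\widetilde\nu_z$ be the probability measure proportional to $e^{-t}\nu_z(dt)$. Then
$$h(z)=\int t\,d\widetilde\nu_z,\qquad g(z)=\Big(\int t^K\,d\widetilde\nu_z\Big)^{1/K}\ge\Big(\int t^2\,d\widetilde\nu_z\Big)^{1/2}.$$
Condition (T1) gives $g\le e^{8\eta}h$. Because $\nu_z\le e^{b-a}\widetilde\nu_z$,
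$$\mathrm{Var}(\nu_z)\le e^{b-a}\,\mathrm{Var}(\widetilde\nu_z)\le e^{b-a}b^2(e^{16\eta}-1).$$
Averaging over $z$, with the bound $b^2$ outside the box, yields $\Delta_{j|S}=O(\Delta^2)<\Delta$. By Assumption 1, $j\notin\mathcal W$ and $\mathrm{Pa}(j)\subseteq S$.

If some $s\in S$ were not a parent, then $g=\mu_j$ would not depend on $z_s$. This would give $D_s(\widehat g;\widehat f)=O(\eta^2)$, contradicting (T2). Hence $S=\mathrm{Pa}(j)$.

The accepted pairs are therefore exactly $(j,\mathrm{Pa}(j))$ for $j\notin\mathcal W$. Choosing $\xi<\epsilon/\kappa$ completes the proof. □

#### A.2.4 Proof of Theorem 5

**Step 1: a reference law that does not depend on the root.** For $\theta>0$, let $\rho=e^{-\theta}$ and $\omega(x)\propto\exp(b\rho^x)\,b^x/x!$. The expression
$$\omega(x)\,\pi_{b\rho^x}(y)\propto\frac{b^{x+y}\rho^{xy}}{x!\,y!}$$
is symmetric in $x$ and $y$. So the kernel $x\mapsto\pi_{b\rho^x}$ is reversible, with stationary law $\omega=\sum_x\omega(x)\pi_{b\rho^x}$.

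Direct the tree away from $r$, and give $r$ an unobserved parent $X_0\sim\omega$. Generate every node from its parent by this kernel. Then $X_r\sim\omega$. Reversibility lets us move the root across any edge, so the resulting law $P_*$ of $\boldsymbol X$ is the same for all $r$.

**Step 2: clipping.** Define $P_r$ by the same construction with the link
$$\mu(x)=\max\{a,b\rho^x\}.$$
After $X_0$ is summed out, node $r$ follows an $[a,b]$-mixture and all other nodes are Poisson nodes.

The two links agree for $x\le J:=\lfloor L/\theta\rfloor$. We can therefore couple the two constructions so that they coincide unless some parent exceeds $J$ in the unclipped one. There are at most $p$ parents, including $X_0$, and each has law $\omega$. Hence
$$\mathrm{TV}(P_r,P_*)\le p\,\tau(J),\qquad\mathrm{TV}(P_r,P_s)\le2p\,\tau(J).\tag{4}$$

**Step 3: the gaps.** Work in the tree that includes node $0$. Let $j\in V$ have parent $k$, and let $N$ be the set of neighbors of $k$ other than $j$. Then $|N|\le d_0$. For any admissible $S\subseteq V$ that omits $k$,
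$$\Delta_{j|S}=\mathbb E\,\mathrm{Var}\{\mu(X_k)\mid\boldsymbol X_S\}\ge\mathbb E\,\mathrm{Var}\{\mu(X_k)\mid\boldsymbol X_{\mathrm{Nd}(j)\setminus\{k\}}\}=\mathbb E\,\mathrm{Var}\{\mu(X_k)\mid\boldsymbol X_N\}.$$
The last equality is the Markov property of the subtree $\mathrm{Nd}(j)$. The display covers $j=r$ as well, with $k=0$ and $S=N=\emptyset$.

Every variable, including $X_0$, can be generated by thinning its own independent $\mathrm{Poisson}(b)$ variable. We have $b-\mu(x)\le b-b\rho^x\le b\theta x$, and all means are at most $b$. So thinning changes a given variable with probability at most $b^2\theta$. Thus $(X_k,\boldsymbol X_N)$ is within total variation $(d_0+1)b^2\theta$ of independent $\mathrm{Poisson}(b)$ variables.

Write $w$ for the probability mass function of $(X_k,\boldsymbol X_N)$ and for its marginal. Then
$$\mathbb E\,\mathrm{Var}\{\mu(X_k)\mid\boldsymbol X_N\}=\frac12\sum_{u,x,x'}\frac{w(x,u)\,w(x',u)}{w(u)}\{\mu(x)-\mu(x')\}^2 .\tag{5}$$
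As $\theta\to0$, we have $\{\mu(x)-\mu(x')\}/\theta\to b(x'-x)$. All terms in (5) are nonnegative. Keeping a large finite set of them shows that (5) is at least $(1-o(1))\,b^3\theta^2$, uniformly over the tree, $r$ and $j$.

**Step 4: choosing $\theta$.** Fix $\xi>0$ and take $\theta=(1+\xi)\sqrt{\Delta/b^3}$. For small $\Delta$, Step 3 shows that $P_r\in\mathcal M_p(\Delta)$ with $\mathcal W=\{r\}$. By (3),
$$\log\{1/\tau(J)\}\ge(1-o(1))\,\kappa_0H(\Delta)/(1+\xi).\tag{6}$$
For small $\xi$, (4) and (6) prove (ii). Finally,
$$P_r^n(s\in\widehat C)\ge P_s^n(s\in\widehat C)-n\beta\ge1-\alpha-n\beta ,$$
and summing over $s$ gives the last claim. □

#### A.2.5 Proof of the lower bound in Theorem 4

**Step 1: a hard pair.** For each $\xi>0$ we construct $P,P'\in\mathcal M_2(\Delta)$ with different misspecified sets, and an integer $J$, such that
$$\mathrm{TV}(P,P')\le4\tau(J),\qquad\log\{1/\tau(J)\}\ge(1-o(1))\,\kappa'H(\Delta)/(1+\xi).\tag{7}$$
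If $b-a\le1$, this is given by (4) and (6) with $p=2$.

Suppose that $b-a>1$. The maximum defining $v$ is then interior, so some nondegenerate $T_0\in\{a,b\}$ has $\mathbb ET_0+\mathrm{Var}\,T_0=v$. Let $\nu$ be the law of $(b+T_0)/2$, and put $a'=(a+b)/2$. The mixture $\int\pi_t\,d\nu$ has variance $\sigma^2\ge v/4$. Also $\log(a'/a)\ge L/2$.

With $\rho=e^{-\theta}$, define a law of $(T,X,Y)$ by
$$P_*(t,x,y)\propto\nu(\{t\})\,\pi_b(x)\,\pi_t(y)\,\rho^{xy}.$$
Under $P_*$, $X$ given $(T,Y)$ is $\mathrm{Poisson}(b\rho^Y)$, and $Y$ given $(T,X)$ is $\mathrm{Poisson}(T\rho^X)$. Let $(T^*,X^*,Y^*)\sim P_*$ be unobserved, and write $[u]=\max\{a,u\}$. Define two models.

* In $P$, draw $Y\sim\mathrm{Poisson}([T^*\rho^{X^*}])$ and then $X\sim\mathrm{Poisson}([b\rho^Y])$. The graph is $Y\to X$.
* In $P'$, draw $X\sim\mathrm{Poisson}([b\rho^{Y^*}])$, then an unobserved $T\sim P_*(\,\cdot\mid X)$, and then $Y\sim\mathrm{Poisson}([T\rho^X])$. The graph is $X\to Y$.

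Without clipping, both constructions produce the $(X,Y)$-marginal of $P_*$. Clipping has no effect when the count in the exponent is at most $J=\lfloor\log(a'/a)/\theta\rfloor$. Each model is therefore within $2\tau(J)$ of that marginal.

As $\theta\to0$, $P_*$ converges to $\nu(\{t\})\pi_b(x)\pi_t(y)$. In both models, all admissible gaps of $Y$ then converge to $\mathrm{Var}(\nu)>0$. The argument used for (5) shows that $\Delta_{X|\emptyset}\ge(1-o(1))\,b^2\sigma^2\theta^2$ in both.

Take $\theta=(1+\xi)\sqrt\Delta/(b\sigma)$. For small $\Delta$, both models lie in $\mathcal M_2(\Delta)$, with misspecified sets $\{Y\}$ and $\{X,Y\}$. Since $\frac12b\sigma\log(a'/a)\ge\kappa/4$, (3) gives (7).

**Step 2: the factor $\log p$.** Form $m=\lfloor p/2\rfloor$ independent pairs of nodes, and make any remaining node an isolated Poisson node. Give each pair the model $P$ or $P'$ according to an independent fair coin. Conditioning on other components changes no gap, so every resulting model is in $\mathcal M_p(\Delta)$. Its misspecified set determines all the coins.

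Write $\tau=\tau(J)$. We have $\sum\min(P^n,P'^n)\ge(1-4\tau)^n$, so the Bayes probability of recovering one coin is at most $1-\frac12(1-4\tau)^n$. The posterior factorizes over pairs. The probability of recovering all the coins is therefore at most
$$\exp\{-\tfrac m2(1-4\tau)^n\}.$$
For this to reach $2/3$ we need $(1-4\tau)^n\le1/(1.2\,m)$. When $\tau\le1/8$, this forces
$$n\ge\frac{\log(1.2\,m)}{8\tau}\ge\frac{c\log p}{\tau}$$
for an absolute constant $c>0$. Applying (7) with small $\xi$ completes the proof. □

#### A.2.6 Proof of Theorem 6

Constants in this proof depend only on $a,b,\lambda$ and $\nu$. Let $q$ be the law of $X_1$. Choose an interval $I$ and $c_0>0$ with $\nu(dt)\ge c_0\mathbb 1_I(t)\,dt$.

**Step 1: the reverse conditionals are small perturbations of $q$.** For $y\le\delta^{-1/2}$ and all $x,x'$,
$$\left|\log\frac{\pi_{\mu(x)}(y)}{\pi_{\mu(x')}(y)}\right|\le2\delta(1+y/a)=O(\sqrt\delta).$$
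Hence $P(x\mid y)=q(x)\{1+e_y(x)\}$ with $|e_y(x)|\le C_0\sqrt\delta$. Fix such a $y$, and put $s_x=x!\,q(x)e_y(x)$. Then $|s_x|\le C_0\sqrt\delta\,b^x$.

**Step 2: matching the first probabilities.** Let $\ell_i(t)=\sum_x\ell_{ix}t^x$ be the orthonormal Legendre polynomials on $I$. Their three-term recurrence gives $\sum_x|\ell_{ix}|b^x\le C_1^{i+1}$, which also bounds $\sup_I|\ell_i|$. The polynomial
$$u_y=\sum_{i\le k}\Big(\sum_x\ell_{ix}s_x\Big)\ell_i$$
satisfies $\int_It^xu_y(t)\,dt=s_x$ for all $x\le k$. It also satisfies $\sup_I|u_y|\le C_2^{k+1}\sqrt\delta$ for some $C_2>1$.

Take $k=\lfloor\log(1/\delta)/(4\log C_2)\rfloor$, so that $\sup_I|u_y|\le C_2\delta^{1/4}$. For small $\delta$, the measure
$$\nu_y'(dt)=\nu(dt)+e^tu_y(t)\mathbb 1_I(t)\,dt$$
lies between $\nu/2$ and $3\nu/2$. By construction, $\int\pi_t(x)\,\nu'_y(dt)=P(x\mid y)$ for all $x\le k$.

Each side of this equality has mass at most $2\tau(k)$ on $x>k$. So the $\ell_1$ distance between the two sides is at most $4\tau(k)$, and the total mass of $\nu_y'$ is within $4\tau(k)$ of one. Let $\nu_y$ be $\nu_y'$ normalized to a probability measure. Then $\nu_y\ge\nu/3$, and its Poisson mixture is within total variation $4\tau(k)$ of $P(\,\cdot\mid y)$.

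**Step 3: the reversed model.** Put $\nu_y=\nu$ for $y>\delta^{-1/2}$. Under $Q$, let $X_2$ have its $P$-marginal, and let $X_1$ given $X_2=y$ have mixing law $\nu_y$.

In both models, node 2 has marginal gap $\Delta$. For small $\delta$, every admissible gap of node 1 is at least $\mathrm{Var}(\nu)/3\ge\delta^2\ge\Delta$. Thus $P,Q\in\mathcal M_2(\Delta)$, and both nodes are misspecified under $Q$. Finally,
$$\mathrm{TV}(P,Q)\le4\tau(k)+P(X_2>\delta^{-1/2})\le5\tau(k).$$
Since $k\asymp\log(1/\delta)$, (3) proves (i).

**Step 4: the parity link.** For an integer $l$, expand
$$F(t)=1-\Big(\frac{2t-a-b}{b-a}\Big)^{2l}=\sum_xF_xt^x,$$
and let $U=\mathbb 1\{X_2=0\}\,X_1!\,F_{X_1}$. For $t\in[a,b]$ we have $0\le F(t)\le1$ and $F(-t)\le1-\gamma^{2l}$, where $\gamma=(3a+b)/(b-a)>1$.

In any model with graph $2\to1$, let $\nu_0$ be the mixing law of $X_1$ given $X_2=0$. Then
$$\mathbb EU=\mathbb P(X_2=0)\int e^{-t}F(t)\,\nu_0(dt)\ge0 .$$
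Under $P$, we have $e^{-\mu(x)}=e^{-\lambda}\{1-\zeta+\zeta(-1)^x\}$ with $\zeta=(1-e^{-\delta})/2$. Therefore
$$\mathbb EU=e^{-\lambda}\int e^{-t}\{(1-\zeta)F(t)+\zeta F(-t)\}\,\nu(dt).$$

Choose the least $l$ with $\zeta\gamma^{2l}\ge2$, so that $l=O(\log(1/\delta))$. Then $\mathbb EU\le-e^{-\lambda-b}$ under $P$, while $|U|\le(2l)!\,C_3^{\,l}$. By Hoeffding's inequality, the sample mean of $U$ separates the two hypotheses with $e^{O(l\log l)}$ observations. This proves (ii). □
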